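# Lower Bounds on the Size of Strong Formulations for Minimum-Energy Multicasting in Wireless Networks

Claude

*Autonomous unpublished manuscript*

The multi-commodity flow models of Bauer, Haugland and Yuan for minimum-energy multicasting have $\Theta(n^2k)$ inequalities, where $n$ is the number of devices besides the source and $k$ is the number of destinations. We ask whether a smaller linear model can be equally strong. The competing model may use any auxiliary variables. Its constraints may depend on the network, but not on the numerical values of the powers. We construct networks in which $\Omega((n-k)^2k)$ inequalities are needed to match even the unlifted flow model on symmetric powers. The flow models therefore have optimal worst-case size, up to a constant factor, whenever a constant fraction of the devices are not destinations. For the lifted model, we prove the same bound for devices in $\Re^4$, and the bound $\Omega(n^2k/\log^4k)$ for devices in $\Re^3$ when $k\log^2k$ is at most a small constant times $n$. In these two geometric results, strength is compared either by inclusion of relaxations or over device-dependent monotone functions of distance. The planar case and broadcast remain open.

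Keywords: ad hoc networks; multicasting; integer programming; extended formulations; lower bounds

## 1 INTRODUCTION

In a wireless network, one transmission serves every device within its range, and the sender pays only for the most demanding receiver [10]. The Minimum-Energy Multicast Problem (MEMP) asks for transmission powers of least total value that carry a message from a source to $k$ given destinations among $n$ other devices.

Das et al. [3] formulated MEMP with a single-commodity flow and $O(n^2)$ constraints. Bauer, Haugland and Yuan [1] introduced a multi-commodity model **F1** and a lifted version **F2**. They also gave cut models **C1** and **C2** of the same respective strengths. In their experiments with up to 20 nodes, the average integrality gap of **F2** is at most 2%, against 70% or more for the single-commodity model. The price is $\Theta(n^2k)$ constraints, and the relaxation of **F2** could not be solved for large multicast groups. It is natural to look for a model that is as strong as **F2** and substantially smaller.

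Such questions belong to the theory of extended formulations, which goes back to Yannakakis [12]. The closest results concern the spanning tree polytope, which has formulations of cubic size [8,11]. Khoshkhah and Theis showed that fooling sets and rectangle covers cannot give lower bounds beyond $O(n^2)$ and $O(n^2\log n)$, respectively, for that polytope [6,7]. Pokutta [9] proved a cubic bound for formulations that are invariant under node permutations, and a recent preprint [13] gives a near-cubic bound without this assumption.

These results concern networks in which links are selected individually. A wireless device has no such freedom, because reaching one node means reaching all nearer ones. A selectable link can be imitated by a private relay, but a network of $n$ nodes then imitates only $O(n)$ links. The flow model of so sparse a graph has size $O(n^2)$, so no superquadratic bound can be obtained in this way. Geometry adds a second obstacle. In fixed dimension, only boundedly many devices can reach a common node without any of them reaching another. We know of no earlier superquadratic lower bound on the size of models as strong as **F1** or **F2**.

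We consider linear models whose constraints, like those of **F1** and **F2**, are fixed before the power values are given. Our results are as follows.

- For symmetric powers, matching the bound of **F1**, and hence matching that of **F2**, can require $\Omega((n-k)^2k)$ inequalities (Proposition 2).
- For points in $\Re^4$, matching **F2** can require $\Omega((n-k)^2k)$ inequalities (Proposition 4).
- For points in $\Re^3$, it can require $\Omega(n^2k/\log^4k)$ inequalities, provided that $k\log^2k$ is at most a small constant times $n$ (Proposition 5).

The two geometric bounds apply to every model whose relaxation projects into that of **F2**. More generally, they apply to every model that matches **F2** when each device has its own non-decreasing power function of distance. The placements use widely differing distances, with a largest-to-smallest ratio that is at least exponential in the number of relays.

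The proofs use the standard fooling set method [4], and our contribution is the networks. Chains of closely spaced devices, which serve as cables in $\Re^3$, are familiar from hardness proofs for range assignment [2,5].

Section 2 defines the class of models. Sections 3 and 4 treat symmetric powers and Euclidean networks, respectively, and Section 5 concludes.

## 2 PRELIMINARIES

We follow the notation of [1]. The node set $V_G$ consists of the source $i_0$ and $n$ further nodes. The destination set is $D\subseteq V_G\setminus\{i_0\}$, and we put $k=|D|$ and $m=n-k$. Each node $i$ has an order $\pi_i(1),\dots,\pi_i(n)$ of the other nodes. For $i\notin U$, we let $\pi'_i(U)$ be the first position in this order occupied by a node of $U$. Logarithms have base 2, and $[P]$ equals 1 if the statement $P$ holds and 0 otherwise.

We call $(V_G,i_0,D,\pi)$ a *network*. A power vector $c\ge0$ is *compatible* with the network if $c_{(i1)}\le\dots\le c_{(in)}$ for all $i$, where $c_{(il)}=c_{i,\pi_i(l)}$. It is *symmetric* if $c_{ij}=c_{ji}$ for all $i,j$.

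An *assignment* is a binary vector $y$ with $\sum_l y_{(il)}\le1$ for all $i$. If $y_{(il)}=1$, then $i$ transmits at *level* $l$ and *reaches* $\pi_i(1),\dots,\pi_i(l)$. The assignment is *feasible* if a sequence of transmissions leads from $i_0$ to each destination. The least cost $c\cdot y$ of a feasible assignment is denoted by $\zeta^*(c)$.

The relaxations of **F1** and **F2** have variables $0\le y\le1$ and a unit flow $f^d\ge0$ from $i_0$ to each $d\in D$. Their capacity constraints, imposed for all $i$, $l$ and $d$, are

$$
[\mathbf{F1}]\quad f^d_{(il)}\le\sum_{l'\ge l}y_{(il')},
\qquad\qquad
[\mathbf{F2}]\quad \sum_{l'\ge l}f^d_{(il')}\le\sum_{l'\ge l}y_{(il')}.
$$

A *cut* is a set $U\subseteq V_G\setminus\{i_0\}$ containing a destination. At least one unit of that destination's flow enters $U$. The relaxations of **F1** and **F2** therefore imply, respectively,

$$
\sum_{i\notin U}\sum_{l=1}^n\bigl|U\cap\{\pi_i(1),\dots,\pi_i(l)\}\bigr|\,y_{(il)}\ge1, \tag{1}
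$$

$$
\sum_{i\notin U}\ \sum_{l\ge\pi'_i(U)}y_{(il)}\ge1. \tag{2}
$$

These are the constraints of **C1** and **C2**.

A *formulation* $\mathcal M$ for a network is a system of linear equations and inequalities in $y$ and any auxiliary variables, such that every feasible assignment extends to a solution. Its *size* is the number of inequalities, including variable bounds. Equations are not counted. The coefficients may depend on the network in any way and need not be efficiently computable. We write $\zeta(\mathcal M,c)$ for the infimum of $c\cdot y$ over the system, so $\zeta(\mathcal M,c)\le\zeta^*(c)$.

The relaxations of **F1** and **F2** are formulations of size $2n(n+1)(k+1)$. We say that $\mathcal M$ *matches* $\mathcal M'$ on a class of compatible vectors if $\zeta(\mathcal M,c)\ge\zeta(\mathcal M',c)$ for every $c$ in the class. If the projection of $\mathcal M$ onto $y$ is contained in that of $\mathcal M'$, then $\mathcal M$ matches $\mathcal M'$ on every class.

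Some models discard feasible assignments in which a level could be lowered without losing feasibility. Such a model becomes a formulation in new variables $\bar y$ if we add $\sum_{l'\ge l}\bar y_{(il')}\ge\sum_{l'\ge l}y_{(il')}$ for all $i$ and $l$. Its bound for compatible $c$ does not change. Our lower bounds thus apply to these models too, after subtracting $n(n+1)$.

We use the fooling set argument [4] in the following form.

**Lemma 1** *For each $p$ in a finite set $P$, let $c^p$ be a compatible power vector, and let $y^p$ be a feasible assignment that is not optimal for $c^p$. Assume that whenever $p\ne q$, either $y^q$ is optimal for $c^p$ or $y^p$ is optimal for $c^q$. Then every formulation $\mathcal M$ of size less than $|P|$ satisfies $\zeta(\mathcal M,c^p)<\zeta^*(c^p)$ for some $p$.*

**Proof.** Suppose that $\zeta(\mathcal M,c^p)=\zeta^*(c^p)$ for all $p$. Let $s_e$ be the slack of inequality $e$ of $\mathcal M$. By linear programming duality, there are multipliers $\lambda^p_e\ge0$ such that

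$$c^p\cdot y-\zeta^*(c^p)=\sum_e\lambda^p_e\,s_e$$

at every solution of $\mathcal M$. Extend each $y^p$ to a solution $Y^p$. As $y^p$ is not optimal for $c^p$, some inequality $e(p)$ has $\lambda^p_{e(p)}>0$ and $s_{e(p)}(Y^p)>0$.

If $e(p)=e(q)$, then $y^q$ is not optimal for $c^p$ and $y^p$ is not optimal for $c^q$, which forces $p=q$. Hence $\mathcal M$ has at least $|P|$ inequalities. □

## 3 NETWORKS WITH SYMMETRIC POWERS

The assignments in our first network make three independent choices: a branch leaving the source, a relay, and a division of the destinations between the branch and the relay. Each combination of choices will require its own inequality.

**Proposition 2** *Let $k\ge4$ and $m\ge12$. There is a network with $n=k+m$ and $|D|=k$ such that every formulation $\mathcal M$ of size less than $(k-3)\lfloor m/6\rfloor m/2$ satisfies*

$$\zeta(\mathcal M,c)<\zeta(\mathbf{F1},c)=\zeta(\mathbf{F2},c)=\zeta^*(c)$$

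*for some symmetric compatible power vector $c$.*

**Proof.** Put $H=\lfloor m/6\rfloor\ge2$, $J=m-3H\ge m/2$ and $K=k-3$. The destinations are $d_1,\dots,d_K,z_1,z_2,z_3$. The other nodes are $i_0$, the relays $v_1,\dots,v_J$, and three nodes $u_w,p_w,q_w$ for each $w=1,\dots,H$. Table 1 gives the beginning of each order. The unlisted nodes follow in any fixed order.

TABLE 1. The listed part of each order.

| Node | Order |
|---|---|
| $i_0$ | $u_1,\dots,u_H$ |
| $u_w$ | $i_0,\ p_w$ |
| $p_w$ | $q_w,\ u_w,\ z_1,\ d_1,\dots,d_K$ |
| $q_w$ | $p_w,\ z_2,\ v_1,\dots,v_J$ |
| $v_j$ | $z_3,\ d_K,\dots,d_1,\ q_1,\dots,q_H$ |
| $d_t$ | $v_J,\dots,v_1,\ p_1,\dots,p_H$ |
| $z_1$ | $p_1,\dots,p_H$ |
| $z_2$ | $q_1,\dots,q_H$ |
| $z_3$ | $v_1,\dots,v_J$ |

Let $C=4JH^2$. For $1\le\omega\le H$, $1\le\theta\le J$ and $1\le\tau\le K$, define a symmetric vector $c=c^{\omega\theta\tau}$ by

$$
\begin{aligned}
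c(i_0,u_w)&=c(p_w,q_w)=0, & c(u_w,p_w)&=2J(H-w)+[w\ne\omega],\\
c(p_w,z_1)&=C+Jw, & c(p_w,d_t)&=C+Jw+[w=\omega][t\ge\tau],\\
c(q_w,z_2)&=C+Jw, & c(q_w,v_j)&=C+Jw+[w=\omega]\max\{0,j-\theta+1\},\\
c(v_j,z_3)&=J, & c(v_j,d_t)&=J+[j<\theta][t\le\tau].
\end{aligned}
$$

These are exactly the pairs listed in Table 1. All other pairs receive a common, sufficiently large power. The values are non-decreasing along each row of the table, so $c$ is compatible.

To bound $\zeta(\mathbf{F1},c)$ from below, we add the inequalities (1) with the following weights:

- weight 1 for the cut $\{p_w,q_w:w\ne\omega\}\cup\{v_j:j\ge\theta\}\cup\{d_\tau\}$;
- weight $C$ for each of $\{z_1\}$ and $\{z_2\}$, and weight $J$ for $\{z_3\}$;
- weight $J$ for $\{z_s\}\cup\{p_w,q_w:w<x\}$, for each $s\in\{1,2\}$ and $x\in\{1,\dots,H\}$.

The total weight is $\Lambda=1+2C+J+2JH$. Let $\mu(i,i')$ be the weight of the cuts that contain $i'$ but not $i$. The resulting inequality is $\hat c\cdot y\ge\Lambda$, where

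$$\hat c_{(il)}=\sum_{l'\le l}\mu(i,\pi_i(l')).$$

We claim that $\hat c\le c$. The value of $\mu$ is zero on arcs entering $i_0$ or $u_w$, and on arcs between $p_w$ and $q_w$. Furthermore,

$$
\begin{aligned}
\mu(u_w,p_w)&=2J(H-w)+[w\ne\omega], & \mu(p_w,d_t)&=[w=\omega][t=\tau],\\
\mu(p_w,z_1)&=\mu(q_w,z_2)=C+Jw, & \mu(q_w,v_j)&=[w=\omega][j\ge\theta],\\
\mu(v_j,z_3)&=J, & \mu(v_j,d_t)&=[j<\theta][t=\tau].
\end{aligned}
$$

Summing these values proves the claim on the lists of $i_0,u_w,p_w,q_w$, and on the list of $v_j$ up to $d_1$. On an arc from $d_t$ or $z_3$ to a relay, we have $\hat c\le J\le c$.

Every remaining listed arc goes from $v_j$, $d_t$, $z_1$ or $z_2$ to some $p_w$ or $q_w$. Each $p_w$ and $q_w$ lies in cuts of total weight at most $2JH$. On these arcs, therefore, $\hat c\le J+1+2JH^2\le C\le c$. On unlisted arcs, the claim holds by the choice of the large power. Thus $\zeta(\mathbf{F1},c)\ge\Lambda$.

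Next, let $y^{wjt}$ be the assignment with five transmitters $i_0,u_w,p_w,q_w,v_j$, whose last reached nodes are $u_H,p_w,d_t,v_j,d_{t+1}$, respectively. If $t=K$, then $v_j$ reaches only $z_3$. The assignment is feasible, and its cost under $c^{\omega\theta\tau}$ is

$$
\Lambda-1+[w\ne\omega]+[w=\omega]\bigl([t\ge\tau]+\max\{0,j-\theta+1\}\bigr)+[j<\theta][t<\tau].
$$

This equals $\Lambda+1$ when $(w,j,t)=(\omega,\theta,\tau)$. It equals $\Lambda$ in each of the cases

$$
\text{(i) } w\ne\omega,\ j\ge\theta;\qquad
\text{(ii) } w=\omega,\ j<\theta;\qquad
\text{(iii) } w=\omega,\ j=\theta,\ t<\tau.
$$

Since $H\ge2$, case (i) occurs for every $(\omega,\theta,\tau)$. Hence $\zeta(\mathbf{F1},c)=\zeta(\mathbf{F2},c)=\zeta^*(c)=\Lambda$.

Consider two distinct triples. One of them can be taken as $(w,j,t)$ and the other as $(\omega,\theta,\tau)$ so that one of the three cases holds. Use (i) if their first entries differ, (ii) if their first entries agree and their second entries differ, and (iii) otherwise. Lemma 1 applies with $|P|=HJK$. □

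## 4 EUCLIDEAN NETWORKS

A network *lies in* $\Re^s$ if its nodes are distinct points of $\Re^s$ and each $\pi_i$ sorts the other nodes by distance from $i$. Every closed ball centered at $i$ that contains another node then defines a level. If all distances $r_{ij}$ are distinct, the compatible vectors are those of the form $c_{ij}=\varphi_i(r_{ij})$ with $\varphi_i$ non-negative and non-decreasing. Distinct distances can be arranged in the constructions below by slightly enlarging the prescribed balls and then perturbing the points.

The network of Section 3 cannot lie in a space of fixed dimension when $H$ is large. Every $p_w$ reaches $d_1$ before any other $p_{w'}$, so these nodes would subtend pairwise angles of at least $60^\circ$ at $d_1$. We need a different construction.

### 4.1 A Sufficient Condition

Our construction lets transmitters reach each other in ways that do not affect the cuts. One family of transmitters, the gateways, stays outside every cut. A second family, the relays, is ordered so that each member reaches only earlier members, while each cut contains a final segment of the family.

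Suppose that the nodes other than $i_0$ are divided into *gateways*, *relays* $v_1,\dots,v_J$, and a *core*. Among the gateways are $g_1,\dots,g_K$. The core contains pairwise disjoint sets $A_1,\dots,A_L$ and $O_1,\dots,O_K$, with marked nodes $a_h\in A_h$ and $d_t\in O_t$. The destinations are $d_1,\dots,d_K$ and possibly some gateways. We impose the following conditions.

- **(a)** The source has a level at which it reaches all gateways and nothing else.
- **(b)** For all $t,j$, the gateway $g_t$ has a level at which it reaches $d_t$ and $v_1,\dots,v_j$, but no other relay and no core node outside $O_t$.
- **(c)** For all $j,h$, the relay $v_j$ has a level at which it reaches $a_h$, but no later relay and no core node outside $A_1\cup\dots\cup A_h$.
- **(d)** For all $t,h$, there is an assignment $x^{th}$ on the core that carries a message from $a_h$ to every $d_s$ with $s\ne t$. Under $x^{th}$, no core node reaches a relay.
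- **(e)** For all $\tau\le K$ and $\sigma\le L$, there is a set $W^{\tau\sigma}$ of core nodes that contains $O_\tau,A_\sigma,\dots,A_L$ and is disjoint from the other sets $O_t$ and $A_h$. If $t=\tau$ or $h\ge\sigma$, then under $x^{th}$ no core node outside $W^{\tau\sigma}$ reaches a node in $W^{\tau\sigma}$.

**Lemma 3** *If (a)–(e) hold, then every formulation $\mathcal M$ of size less than $KJL$ satisfies*

$$\zeta(\mathcal M,c)<\zeta(\mathbf{F2},c)=\zeta^*(c) \tag{3}$$

*for some compatible power vector $c$.*

**Proof.** For each triple $(\tau,\theta,\sigma)$ with $1\le\theta\le J$, consider the cut

$$U=W^{\tau\sigma}\cup\{v_j:j>\theta\}.$$

Let $c=c^{\tau\theta\sigma}$ be the coefficient vector of (2) for this cut. It is compatible, and the cost of an assignment is the number of nodes outside $U$ that reach $U$. By (2), $\zeta(\mathbf{F2},c)\ge1$. Letting the source alone transmit at level $n$ costs 1. Hence $\zeta(\mathbf{F2},c)=\zeta^*(c)=1$.

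Define $y^{tjh}$ by giving $i_0$, $g_t$ and $v_j$ the levels in (a), (b) and (c), and using $x^{th}$ on the core. All other nodes are silent. By (a)–(d), this assignment is feasible.

The source does not reach $U$. The gateway $g_t$ reaches $U$ exactly when $t=\tau$ or $j>\theta$. The relay $v_j$ lies outside $U$ and reaches it exactly when $j\le\theta$ and $h\ge\sigma$. If $t=\tau$ or $h\ge\sigma$, the core contributes nothing by (e), and thus

$$c^{\tau\theta\sigma}\cdot y^{tjh}=[t=\tau\text{ or }j>\theta]+[j\le\theta][h\ge\sigma].$$

The cost is 2 when $(t,j,h)=(\tau,\theta,\sigma)$. It is 1 in each of the cases

$$
\text{(i) } t\ne\tau,\ h\ge\sigma;\qquad
\text{(ii) } t=\tau,\ j>\theta;\qquad
\text{(iii) } t=\tau,\ h<\sigma.
$$

Two triples with different first entries satisfy (i) in at least one order. Two distinct triples with equal first entries satisfy (ii) or (iii) in at least one order. The result follows from Lemma 1. □

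### 4.2 Four Dimensions

**Proposition 4** *Let $k\ge2$ and $m\ge4$. There is a network in $\Re^4$ with $n=k+m$ and $|D|=k$ such that every formulation of size less than $\lfloor k/2\rfloor\lfloor m/4\rfloor m/2$ satisfies (3) for some compatible $c$.*

**Proof.** Put $K=\lfloor k/2\rfloor$, $L=\lfloor m/4\rfloor$ and $J=m-2L\ge m/2$. There are $k-K$ gateways, all of which are destinations. The core consists of the sets $O_t=\{d_t\}$ and $A_h=\{a_h,b_h\}$. The positions are

$$
\begin{aligned}
d_t&=(t,0,0,t^2), & v_j&=\bigl(0,0,1,\tfrac{j}{4J}\bigr)+T_j\,(0,1,0,0),\\
a_h&=(0,L+1-h,0,0)+S_h\,(-1,0,-5,0), & g_t&=R\,\bigl(2t,0,t^2-\tfrac12,-1\bigr),\\
b_h&=S_h\,(1,0,-5,0), & i_0&=R'\,(0,0,1,0).
\end{aligned}
$$

For fixed vectors $o,u,p,p'$, we have

$$\|o+Su-p\|^2-\|o+Su-p'\|^2=-2S\,u\cdot(p-p')+O(1)\qquad(S\to\infty).$$

A node far out in direction $u$ therefore ranks $p$ before $p'$ whenever $u\cdot p>u\cdot p'$.

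We choose $S_1,\dots,S_L,T_1,\dots,T_J,R,R'$ in this order. Each parameter is taken so large that the new nodes rank all previously placed nodes according to this rule, and lie outside all balls prescribed for those nodes. Only finitely many requirements arise at each step.

The node $a_h$ ranks the nodes $d_t$ by increasing $t$, and $b_h$ ranks them by decreasing $t$. The distance from $a_h$ to $b_h$ is $2S_h+O(1)$, whereas its distance to each $d_t$ is $\sqrt{26}\,S_h+O(1)$. Hence, for large $S_h$, the node $a_h$ ranks $b_h$ before every $d_t$.

In $x^{th}$, let $a_h$ use the smallest ball containing $b_h,d_1,\dots,d_{t-1}$. Let $b_h$ use the smallest ball containing $d_{t+1},\dots,d_K$, or be silent if $t=K$. No other core node transmits. Neither ball contains $d_t$, a relay, or a node of $A_{h'}$ with $h'>h$. This proves (d).

Let $W^{\tau\sigma}=\{d_\tau\}\cup A_\sigma\cup\dots\cup A_L$. If $h\ge\sigma$, both transmitters belong to this set. If $h<\sigma$ and $t=\tau$, neither reaches it. This proves (e).

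The second coordinates of $a_1,\dots,a_L$ are positive and decreasing, and those of all other core nodes are zero. The ball centered at $v_j$ and passing through $a_h$ therefore meets the core in $\{a_1,\dots,a_h\}$. Later relays are placed outside it, which gives (c).

Let $\phi_t$ be the inner product with the direction $(2t,0,t^2-\frac12,-1)$ of $g_t$. Then

$$
\phi_t(d_s)=t^2-(s-t)^2,\qquad
\phi_t(v_j)=t^2-\tfrac12-\tfrac{j}{4J},
$$

$$
\phi_t(a_h)\le\phi_t(b_h)=S_h\bigl(2t-5t^2+\tfrac52\bigr)<0 .
$$

Among the relays and core nodes, $g_t$ thus ranks $d_t$ first, then $v_1,\dots,v_J$, and then the rest. This gives (b).

Finally, for $R>2$, the gateways have third coordinate greater than 1, while all relays and core nodes have third coordinate at most 1. This gives (a), and Lemma 3 applies. □

### 4.3 Three Dimensions

In three dimensions, we place the destinations farther out than the relays and use the curvature of the gateways' balls to single out one destination. The core must then carry messages across many distance scales. Only $O(\log k)$ cables are needed for this, because a suitable subset of them can serve all destinations but one.

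**Proposition 5** *There is a constant $\gamma>0$ with the following property. If $k\ge2$ and $k\log^2k\le\gamma n$, there is a network in $\Re^3$ with $n+1$ nodes and $k$ destinations such that every formulation of size less than $\gamma n^2k/\log^4k$ satisfies (3) for some compatible $c$.*

**Proof.** Put $K=k$ and $J=L$, where $L$ is chosen at the end. Let $r=2\lceil\log k\rceil$ and $\eta=1/(10r)$. Since $\binom r{r/2}\ge k$, we can choose distinct sets $E_1,\dots,E_k\subseteq\{1,\dots,r\}$ of size $r/2$. None of them contains another. Coordinates are denoted by $(\xi_1,\xi_2,\xi_3)$.

*The cables.* The core nodes lie on the following polygonal curves.

- The *input* $A_h$, with $X=2^h$, is the segment from $(X,-X,-(1-\eta)X)$ to
$$a_h=\bigl(X,\tfrac{L+1-h}{L},-(1-\eta)X\bigr).$$
- The *output* $O_t$, with $X=X_t=2^{5L+t+1}$, runs from $(X,-X,-(1-\eta)X)$ to $(X,0,-(1-\eta)X)$, and from there to $d_t=(X,0,0)$.
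- The *bus* $B_e$, for $e=1,\dots,r$, is the segment $\{x\,(1,-e/r,-1):1\le x\le X_k\}$.

We call the inputs and outputs *cross cables*. They lie in planes $\xi_1=X$, where the values $X$ are distinct powers of two.

Consider a cable point with first coordinate $x$. We bound its distance from the other cables.

1. If it lies on a cross cable, it is at distance at least $x/2$ from every other cross cable.
2. If it lies on $B_e$, it is at distance at least $x/(2r)=5\eta x$ from every other bus $B_{e'}$. Indeed, the function $\xi_2+(e'/r)\xi_1$ vanishes on $B_{e'}$, has absolute value at least $x/r$ at the point, and has gradient of norm at most $\sqrt2$.
3. If it lies on a cross cable, it is at distance at least $\eta x/\sqrt2$ from every bus. Here we use $\xi_3+\xi_1$, which vanishes on the buses and is at least $\eta x$ at the point.
4. If it lies on a bus, it is at distance at least $\eta x/\sqrt2$ from every cross cable. Here we use $\xi_3+(1-\eta)\xi_1$, which is non-negative on the cross cables and equals $-\eta x$ at the point.

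Thus the ball of radius $\eta x/2$ around the point meets no other cable.

The cross cable in the plane $\xi_1=X$ and the bus $B_e$ have the *junction points*

$$X(1,-e/r,-1+\eta)\quad\text{and}\quad X(1,-e/r,-1),$$

respectively. These points are at distance $\eta X$. The ball of radius $\eta X$ around either of them lies within distance $2\eta X$ of the second. By estimates 1 and 2, it meets no third cable.

Place nodes at all junction points, endpoints and corners. Add further nodes so that consecutive nodes on a cable are at distance at most $\eta/2$ times the smaller of their first coordinates. From now on, $A_h$, $O_t$ and $B_e$ denote the resulting node sets.

*Conditions (d) and (e).* In $x^{th}$, every core node uses radius $\eta\xi_1/2$, which spreads a message along its own cable. Some junction nodes instead use radius $\eta\xi_1$, so as to pass the message

- from $A_h$ to $B_e$, for every $e\notin E_t$;
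- from $B_e$ to $O_s$, whenever $e\in E_s$.

No other transmission passes between cables. For $s\ne t$, there is some $e\in E_s\setminus E_t$, so a message from $a_h$ arrives at $d_s$. The relays will have $\xi_1=0$ and are out of reach. Hence (d) holds.

Define

$$W^{\tau\sigma}=O_\tau\cup\bigcup_{h\ge\sigma}A_h\cup\bigcup_{e\in E_\tau}B_e.$$

Every bus that transmits to $O_\tau$ belongs to this set. Any transmission entering the set must therefore go from $A_h$, with $h<\sigma$, to a bus $B_e$ with $e\in E_\tau\setminus E_t$. This is impossible if $h\ge\sigma$ or $t=\tau$, which proves (e).

*Condition (c).* Let $v_j=(0,T_j,1)$, where $T_j=2^{3L+2j}$. Put $\beta=(L+1-h)/L$. The first and third coordinates contribute at most $4^{L+1}$ to $\|v_j-a_h\|^2$. Therefore

$$
\|v_j-a_h\|\le T_j-\beta+\frac{4^{L+1}}{2(T_j-\beta)}\le T_j-\beta+2^{-L}<T_j-\frac{L-h}{L}.
$$

The ball centered at $v_j$ and passing through $a_h$ lies in the slab $(L-h)/L<\xi_2<2T_j$. This slab contains no later relay, no node of a bus or output, and no node of $A_{h'}$ with $h'>h$.

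*Condition (b).* Let $g_t=(X_t,0,(X_t^2+1)/2)$. Up to an additive constant, the squared distance from $g_t$ is

$$\psi_t(\xi)=(\xi_1-X_t)^2+\xi_2^2+\xi_3^2-(X_t^2+1)\,\xi_3 .$$

We have $\psi_t(d_t)=0$ and $\psi_t(v_j)=T_j^2$. On inputs and buses, $\xi_3\le-1$, so $\psi_t>X_t^2$. On outputs other than $O_t$, we have $\xi_3\le0$ and $|\xi_1-X_t|\ge X_t/2$, so $\psi_t\ge X_t^2/4$. Since $X_t\ge4T_L$, the ball $\{\psi_t\le T_j^2\}$ satisfies (b).

*The number of nodes and condition (a).* A cross cable has length at most $3X$ and needs $O(r)$ nodes. A bus needs $O(r)$ nodes in each of its $5L+k+1$ ranges $2^s\le\xi_1\le2^{s+1}$. The core, the relays and $g_1,\dots,g_k$ thus comprise at most $C_0(L+k)\log^2k$ nodes, for an absolute constant $C_0$.

Take $L=\lfloor n/(2C_0\log^2k)\rfloor$. If $\gamma\le1/(2C_0)$, then $L\ge k$ and at most $n$ nodes have been used. Bring the number up to $n$ with additional gateways at $(0,0,2),(0,0,3),\dots$. All gateways have $\xi_3>1$, and all relays and core nodes have $\xi_3\le1$. Placing the source sufficiently far up the third axis gives (a).

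Lemma 3 now applies with

$$KJL=kL^2\ge \frac{n^2k}{16C_0^2\log^4k}.$$

Taking $\gamma$ small enough completes the proof. □

We can now compare the lower bounds with the size $2n(n+1)(k+1)$ of **F2**.

**Corollary 6** *Fix $\varepsilon>0$, let $n$ be large, and let $4\le k\le(1-\varepsilon)n$. The worst-case size of a smallest formulation matching* **F2** *is $\Theta(n^2k)$ in each of the following settings: arbitrary networks with symmetric compatible powers, and networks in $\Re^4$ with all compatible powers. For networks in $\Re^3$ with all compatible powers, the worst case over $k$ is $\Omega(n^3/\log^6n)$ and $O(n^3)$.*

### 4.4 One Dimension

The next observation shows that a geometric restriction can remove the factor $k$ altogether.

**Proposition 7** *Every network on a line has a formulation of size $O(n^2)$ that matches* **F2** *on all compatible powers.*

**Proof.** Keep only the commodities of the leftmost and rightmost destinations in **F2**. By [1, Corollary 7], **F2** and **C2** give the same bound on every instance. It therefore suffices to show that, for $y\ge0$, the inequalities (2) for cuts containing one of these two destinations imply all the others.

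Let $U$ be a cut containing a destination $d$, say to the right of the source. Obtain $U'$ by adding all nodes to the right of $d$. Then $U'$ is a cut containing the rightmost destination. A node $i\notin U'$ lies to the left of $d$ and ranks $d$ before every added node, so $\pi'_i(U')=\pi'_i(U)$. Each term of (2) for $U'$ thus also occurs in (2) for $U$. □

## 5 CONCLUSIONS

When a constant fraction of the devices are not destinations, the multi-commodity models of [1] have the smallest worst-case size that their strength allows, up to a constant factor. No change of variables, aggregation of commodities or fixed family of valid inequalities attains the same bounds on all networks with $o(n^2k)$ inequalities. This holds already for **F1** with symmetric powers. For **F2** with device-dependent powers, it holds in four dimensions. In three dimensions, it holds up to a factor $\log^4k$ in the range of Proposition 5.

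The results concern constraints chosen before the power values are known, so they do not limit constraint generation for a single objective. They show that a smaller model loses some strength, but not that it loses a constant factor. The geometric results also leave room for small models that match **F2** only under a power law common to all devices.

Two cases remain open. The first is the plane, which lies between the quadratic formulation on the line and the near-cubic lower bound in space. The second is broadcast, where the factor $(n-k)^2$ vanishes. The limitations proved for spanning trees in [6,7] suggest that broadcast will need a method other than fooling sets.

## References

[1] J. Bauer, D. Haugland, and D. Yuan, Analysis and computational study of several integer programming formulations for minimum-energy multicasting in wireless ad hoc networks, Networks 52 (2008), 57–68.

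[2] A. E. F. Clementi, P. Penna, and R. Silvestri, On the power assignment problem in radio networks, Mobile Network Appl 9 (2004), 125–140.

[3] A. K. Das, R. J. Marks, M. El-Sharkawi, P. Arabshahi, and A. Gray, Minimum power broadcast trees for wireless networks: Integer programming formulations, Proceedings of IEEE INFOCOM, 2003.

[4] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, Discrete Math 313 (2013), 67–83.

[5] B. Fuchs, On the hardness of range assignment problems, Electronic Colloquium on Computational Complexity, Report TR05-113, 2005.

[6] K. Khoshkhah and D. O. Theis, Fooling sets and the spanning tree polytope, arXiv:1701.00350, 2017.

[7] K. Khoshkhah and D. O. Theis, On the combinatorial lower bound for the extension complexity of the spanning tree polytope, arXiv:1702.01424, 2017.

[8] R. K. Martin, Using separation algorithms to generate mixed integer model reformulations, Oper Res Lett 10 (1991), 119–128.

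[9] S. Pokutta, (Approximate) symmetric extension complexity of the spanning tree polytope, arXiv:2606.17017, 2026.

[10] J. E. Wieselthier, G. D. Nguyen, and A. Ephremides, On the construction of energy-efficient broadcast and multicast trees in wireless networks, Proceedings of IEEE INFOCOM, 2000, pp. 585–594.

[11] R. T. Wong, Integer programming formulations of the traveling salesman problem, Proceedings of the IEEE International Conference on Circuits and Computers, 1980, pp. 149–152.

[12] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J Comput System Sci 43 (1991), 441–466.

[13] A near-cubic lower bound on the extension complexity of the spanning tree polytope, preprint, arXiv:2612.14834, 2026.
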